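# The exact number of window positions for STFT phase retrieval of all analytic signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Han proved that a generic analytic signal in $\mathbb C^N$ is determined by short-time Fourier transform (STFT) magnitudes taken at three positions of a bandlimited window. We ask how many positions are needed for *every* analytic signal, apart from the ambiguity that no number of positions can remove. For $N\ge13$ and a generic $B$-bandlimited window, the answer is two if $B>N/2$, three if $N/2-1\le B\le N/2$ or $B=2$, and four otherwise. Explicit truncated Gaussians with a cubic spectral phase attain these numbers. Unless $N=2B+3$, the lower bounds hold for every window. In particular, two positions of one analytic window determine every analytic signal up to a global phase, and hence its instantaneous frequency. For odd $N$ this uses $2N-2$ magnitudes, the least possible number for any linear measurements when $N-1$ is a power of two.

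## 1. Introduction

Phase retrieval (PR) is the reconstruction of a vector from the moduli of linear measurements. In ptychography and audio processing these measurements come from the STFT. For $N$-periodic $\mathbf z,\mathbf w\in\mathbb C^N$ and a separation parameter $L$, it is
$$\widehat y_{k,m}=\sum_{t=0}^{N-1}\mathbf z_t\mathbf w_{mL-t}e^{-2\pi\mathbf ikt/N}.$$
We assume $\gcd(L,N)=1$, so that the integers $m$ reach all $N$ positions of the window. The vector $(|\widehat y_{k,m}|)_{k=0}^{N-1}$ is the $m$-th *column* of the spectrogram. It is what one exposure delivers.

Put $n=\lfloor N/2\rfloor$. A signal is *analytic* [12] if its discrete Fourier transform (DFT) $\widehat{\mathbf z}$ is supported in $\{0,\dots,n\}$, $\widehat{\mathbf z}_0$ is real, and, for even $N$, $\widehat{\mathbf z}_n$ is real. A window is *$B$-bandlimited* if its DFT is supported on $B$ consecutive frequencies. We take these to be $0,\dots,B-1$, since shifting them only permutes each column.

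Li, Wang and Han [10] recover a generic analytic signal from $3n+1$ magnitudes lying in three columns. They locate each Fourier coefficient as the intersection of three circles, and discard the signals for which the three centres become collinear. We ask whether three columns really lose information about those signals. More generally, how many columns determine the entire spectrogram of every analytic signal?

### 1.1. Main result

We first describe the unavoidable ambiguity.

**Definition 1.1.** Analytic signals $\mathbf z,\mathbf z'$ are *$B$-equivalent* if
$$\widehat{\mathbf z}_i\overline{\widehat{\mathbf z}_j}=\widehat{\mathbf z}'_i\overline{\widehat{\mathbf z}'_j}\qquad(0\le i,j\le n,\ |i-j|<B).$$
A set of columns is *complete* for a $B$-bandlimited window if any two analytic signals sharing these columns are $B$-equivalent. A property holds for a *generic* window in a real vector space if it holds outside the zero set of a nonzero polynomial on that space.

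Cut $(\widehat{\mathbf z}_0,\dots,\widehat{\mathbf z}_n)$ into pieces at every run of at least $B-1$ zeros. Then $B$-equivalence is equality up to one unimodular factor per piece. For $B>N/2$ it is equality up to a global phase. Equivalent signals share all their columns (see Section 2), so a complete set determines the entire spectrogram.

The following statement summarizes Theorems 3.5, 3.7, 3.9 and 3.10.

**Theorem 1.1.** *Let $N\ge13$, $2\le B\le N$, and*
$$M=\begin{cases}2,&B>N/2,\\ 3,&N/2-1\le B\le N/2\ \text{ or }\ B=2,\\ 4,&3\le B<N/2-1.\end{cases}$$

1. *The columns $0,\dots,M-1$ are complete for a generic $B$-bandlimited window, for a generic analytic one, and for the explicit windows (2.3).*
2. *If $N\ne2B+3$, no set of $M-1$ columns is complete for any $B$-bandlimited window.*
3. *If $N=2B+3$, every set of $M-1=3$ columns is incomplete for a nonempty open set of $B$-bandlimited windows.*

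**Remark 1.1.** Let $N$ be odd and $B=n+1$. Two entries of each column do not depend on $m$, so two columns amount to $2N-2$ magnitudes. Up to phase, the analytic signals fill $\mathbb C^d$ with $d=n+1$, and $2N-2=4d-4$. No smaller family of complex linear measurements does PR on $\mathbb C^d$ when $d-1$ is a power of two [6, Proposition 5.4]. For other $d$, at most $O(\log d)$ measurements can be saved [9].

As in [10], there is a consequence for the instantaneous frequency (IF), the sequence $\arg\mathbf z_t-\arg\mathbf z_{t-1}\pmod{2\pi}$.

**Proposition 1.2.** *Let $N\ge 13$. For a generic analytic window, the columns $0$ and $1$ determine every analytic signal with $\widehat{\mathbf z}_0\neq0$ up to a sign. They determine the IF of every analytic signal without zero samples.*

*Proof.* Apply Theorem 1.1 with $B=n+1$. A global phase does not change the IF, and it must be $\pm1$ to keep a nonzero $\widehat{\mathbf z}_0$ real. ∎

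### 1.2. Comparisons with the existing results

**Note 1.3.** The results of [10] use fewer magnitudes and simple explicit conditions on the windows, but cover only generic signals. They use four windows when $B=\lceil N/2\rceil+1$, or two analytic windows when $N$ is even. The near-optimal bounds of Bendory, Cheng and Edidin [4] also concern generic signals. Theorem 1.1 uses one window and excludes no signal. It also shows that, for $3\le B\le N/2-2$, no choice of window removes the word "generic" from the three-column theorem of [10], even up to $B$-equivalence.

**Note 1.4.** The role of gaps in the support is known when the entire spectrogram is given; see [2] and [3, Theorem 2.4]. The closest result we know for few columns of a bandlimited window is due to Perlmutter, Merhi, Viswanathan and Iwen [13, Theorem 3]. For suitable windows with $B<N/2$, they recover signals with nowhere vanishing DFT from $B+\kappa-1$ equispaced columns, where $2\le\kappa\le B$. Their method comes with an algorithm and noise bounds, which we do not provide. Its number of columns grows linearly with $B$, whereas ours is at most four.

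**Note 1.5.** The count $4d-4$ is attained by generic frames [6] and by the frames of Bodmann and Hammen [5]. Here it is attained by two positions of one analytic window. We borrow the reduction to matrices of rank two from [1], the use of elimination and odd degree from [6], and a triangular submatrix argument from [7, 9]. Gaussian windows with a transcendental parameter appear in Malikiosis's work on full spark Gabor frames [11].

## 2. Preliminary

Put $b=B-1$ and $\omega=e^{2\pi\mathbf iL/N}$, a primitive $N$-th root of unity. For an analytic signal, Fourier inversion gives
$$N|\widehat y_{k,m}|=\Big|\sum_{i=0}^n\widehat{\mathbf z}_i\widehat{\mathbf w}_{i-k}\zeta^i\Big|,\qquad\zeta=\omega^m.$$
We identify a set of columns with the set $Z$ of these numbers $\zeta$, and write $V_c=(\zeta^c)_{\zeta\in Z}$. For two analytic signals let
$$X_{ij}=\widehat{\mathbf z}_i\overline{\widehat{\mathbf z}_j}-\widehat{\mathbf z}'_i\overline{\widehat{\mathbf z}'_j},\qquad0\le i,j\le n.\tag{2.1}$$
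This matrix is Hermitian of rank at most two, and $X_{0n}=X_{n0}$ if $N$ is even. The signals share the columns $Z$ exactly when
$$\sum_{i,j}X_{ij}\widehat{\mathbf w}_{i-k}\overline{\widehat{\mathbf w}_{j-k}}\,V_{i-j}=0\qquad(k\bmod N).\tag{2.2}$$

Suppose $b\le n$, and put $u_a=\widehat{\mathbf w}_{b-a}$ for $0\le a\le b$. For $0\le k\le n+b$, let $X[k]$ be the block of entries with $k-b\le i,j\le k$. If $n+b<N$, there is no wrap-around, and (2.2) consists of the equations
$$\sum_{k-b\le i,j\le k}X_{ij}u_{k-i}\bar u_{k-j}V_{i-j}=0.\tag{$E_k$}$$
Only the entries with $|i-j|\le b$ occur. A complex array of such entries, not necessarily Hermitian, is *admissible* if every $X[k]$ has rank at most two. Thus $Z$ is complete if the equations $E_k$ have no nonzero admissible solution.

We need two standard facts; see [8] for the underlying theorems.

**Proposition 2.1.** *Consider polynomial equations that are homogeneous in $X$, depend polynomially on parameters, and have coefficients in a field $K\subset\mathbb C$. The parameters admitting a nonzero complex solution are the common zeros of polynomials over $K$. In particular, suppose the parameters are $(\widehat{\mathbf w},\overline{\widehat{\mathbf w}})$ and one window admits only $X=0$. Then so does a generic window in any real subspace containing it.*

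*Proof.* The first assertion is the main theorem of elimination theory. For the second, take one of the resulting polynomials that does not vanish at the given window. ∎

**Proposition 2.2.** *Let $G$ be an irreducible complex algebraic cone, defined over $\mathbb R$, of odd degree. Fewer than $\dim G$ real homogeneous polynomials of odd degree have a common nonzero real zero on $G$.*

*Proof.* For $\dim G-1$ generic such polynomials, Bézout's theorem gives an odd number of projective solutions, and conjugation fixes one of them. The general case follows by compactness of the real sphere. ∎

We next define the explicit windows. Let $\alpha,\beta$ be nonzero rationals and let $\delta$ be a real irrational algebraic number. If $b<n$, let $\gamma$ also be a real irrational algebraic number. If $b=n$, let $\gamma=-\beta n^2$. Set
$$u_a=\exp\big(-\alpha a^2+\delta a+\mathbf i(\beta a^3+\gamma a)\big),\qquad0\le a\le b.\tag{2.3}$$
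Up to an irrelevant unimodular constant, this window is analytic. For $b>n$ we use the window defined for $b=n$.

Put $q=e^{-\alpha}$, $\theta=e^{\mathbf i\beta}$, $\lambda=e^{\delta+\mathbf i\gamma}$ and $K=\overline{\mathbb Q}(q,\theta)$. The Lindemann–Weierstrass theorem says that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Hence $q,\theta$ are algebraically independent, and $e^\delta$ is transcendental over $K$. So is $e^{\mathbf i\gamma}$ when $b<n$.

The substitution
$$X_{ij}=\lambda^i\bar\lambda^jX'_{ij}\tag{2.4}$$
preserves admissibility. It turns $E_k$ for the window (2.3) into $E_k$ for the *model window*
$$u_a=q^{a^2}\theta^{a^3},\qquad\bar u_a=q^{a^2}\theta^{-a^3}.$$

Finally, extend the $q$-adic valuation of $K$ to a valuation $v:\mathbb C^\times\to\mathbb R$. Then $v(q)=1$, and $v$ is trivial on $\overline{\mathbb Q}(\theta)$. We regard $\overline{\mathbb Q}(\theta)$ as a subfield of the residue field of $v$.

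## 3. Main results

### 3.1. Several lemmas

In this subsection $1\le b\le n$, the window is the model window, and $Z=\{1,\omega,\dots,\omega^{M-1}\}$ with $M\ge2$. We fix a nonzero admissible array $X$. If $2b=N$, we assume $X_{0n}=X_{n0}=0$.

Distinct diagonals $c=i-j$ meeting the support of $X$ then have distinct values $\omega^c$. By the Vandermonde determinant, any $M$ or fewer of the corresponding vectors $V_c$ are independent. Their entries are algebraic, so this remains true over the residue field.

A *term of index $k$* is a triple $(i,j,k)$ with $X_{ij}\ne0$ for which $a=k-i$ and $a'=k-j$ lie in $[0,b]$. Its *position* is $(i,j)$, its *value* is $T=X_{ij}u_a\bar u_{a'}$, and its *level* is $s=a+a'$. For fixed $k$, each level is an antidiagonal of $X[k]$.

If $\max(a,a')<b$, the term can be *raised* to $(i,j,k+1)$. This adds two to its level and multiplies its value by
$$q^{2(s+1)}\theta^{-3(s+1)(i-j)}.\tag{3.1}$$
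If $\min(a,a')>0$, it can be *lowered* to $(i,j,k-1)$.

A term is *dominant* if it minimizes $v(T)$ among the terms of its index. For an integer $\tau$, it is *$\tau$-minimal* if it minimizes $v(T)-2\tau k$ among all terms. Let $k^-(\tau)$ and $k^+(\tau)$ be the least and greatest indices of $\tau$-minimal terms. If one term of index $k$ is $\tau$-minimal, then the $\tau$-minimal terms of that index are exactly the dominant ones. Comparing the minima at $\tau$ and $\tau+1$ gives
$$k^+(\tau)\le k^-(\tau+1).\tag{3.2}$$

**Lemma 3.1.**

1. *The dominant positions of index $k$ form the support of a matrix of rank at most two over the residue field. Their lowest level and their highest level each contain at most two of them.*
2. *If $k=k^-(\tau)$ or $k=k^+(\tau)$, they lie on distinct diagonals. If moreover $E_k$ holds, there are at least $M+1$ of them.*

*Proof.* (1) Divide the matrix $(X_{ij}u_{k-i}\bar u_{k-j})$ by a dominant value and take residues. All $3\times3$ minors still vanish. Three entries on an extreme antidiagonal of the support would give a nonsingular triangular submatrix.

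(2) Suppose $(i,j,k)$ and $(i+t,j+t,k)$ are $\tau$-minimal, with $t>0$. Then $(i,j,k-t)$ and $(i+t,j+t,k+t)$ are terms with the same product of values and the same sum of indices. Both are therefore $\tau$-minimal, contrary to the choice of $k$. Finally, taking residues in $E_k$ gives a linear relation among the corresponding $V_c$ with all coefficients nonzero. ∎

Call $(\tau,k)$ *regular* if $\min(b,k)\le\tau\le\max(b,k-n+b)$. Every pair $(b,k)$ is regular. So are $(\tau,\tau)$ for $\tau\le b$ and $(\tau,\tau+n-b)$ for $\tau\ge b$.

**Lemma 3.2.** *Let $(\tau,k)$ be regular. The $\tau$-minimal terms of index $k$ have level $\tau-1$, $\tau$ or $\tau+1$. Those of level $\tau-1$ can be raised, those of level $\tau+1$ can be lowered, and the results are $\tau$-minimal.*

*Consequently, level $\tau-1$ is absent if $k=k^+(\tau)$, and level $\tau+1$ is absent if $k=k^-(\tau)$. If $E_k$ holds, then $k^-(\tau)=k^+(\tau)=k$ is impossible.*

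*Proof.* Since $a,a'\ge\max(0,k-n)$, a term that cannot be raised has level at least $\max(b,k-n+b)\ge\tau$. So a term of level $s<\tau$ can be raised. This changes $v(T)-2\tau k$ by $2(s+1-\tau)$. For a $\tau$-minimal term we must therefore have $s=\tau-1$, and the change is zero.

Similarly, a term that cannot be lowered has level at most $\min(b,k)\le\tau$, and the same reasoning applies to $s>\tau$.

If $k^-(\tau)=k^+(\tau)=k$, all dominant terms of index $k$ have the same level. The two parts of Lemma 3.1 then contradict each other. ∎

**Lemma 3.3.**

1. *Let $0\le\tau_0\le b$. Suppose $k^-(\tau_0)\ge\tau_0$, which is automatic for $\tau_0=0$, and $E_k$ holds for $k\ge\tau_0$. Then $k^-(\tau)\ge\tau$ and $k^+(\tau)\ge\tau+1$ for $\tau_0\le\tau\le b$.*
2. *If $E_k$ holds for $k\ge n$, then $k^+(\tau)\le\tau+n-b$ and $k^-(\tau)\le\tau+n-b-1$ for $b\le\tau\le2b$.*

*Proof.* (1) If $k^-(\tau)\ge\tau$, Lemma 3.2 excludes $k^+(\tau)=\tau$. Hence $k^-(\tau+1)\ge k^+(\tau)\ge\tau+1$, and induction applies.

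(2) We have $k^+(2b)\le n+b$. If $k^+(\tau)\le\tau+n-b$, Lemma 3.2 excludes $k^-(\tau)=\tau+n-b$. Now use (3.2) and descending induction. ∎

The next lemma uses the cubic phase of the window.

**Lemma 3.4.** *Let $M=3$, $k^-(\tau)=k$ and $k^+(\tau)=k+1$, and let $E_k$ and $E_{k+1}$ hold. It is impossible that the dominant levels lie in $\{\tau-1,\tau\}$ at index $k$ and in $\{\tau,\tau+1\}$ at index $k+1$.*

*Proof.* Otherwise, by Lemma 3.1, each index has exactly four dominant terms, two on each level. Their four vectors $V_c$ satisfy a unique linear relation up to scale, and it has algebraic coefficients. So the ratio of two dominant values of the same index has an algebraic residue.

If $\tau\le b$, the two terms of level $\tau-1$ can be raised. If $\tau\ge b$, the two of level $\tau+1$ can be lowered. Either way, two positions on diagonals $c\ne c'$ are dominant at both indices, with levels $\tau-1\ge0$ and $\tau+1$. By (3.1), the ratio of their values changes by the factor $\theta^{-3\tau(c-c')}$. This is transcendental, a contradiction. ∎

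### 3.2. The first main result: window bandlimit $2\le B\le N/2$ case

The following example shows why the number of columns need not grow with $B$.

**Example 3.1.** Let $b=3$ and $k^-(3)=3$. The dominant terms of index $3$ have level $2$ or $3$, so they lie on the staircase
$$\begin{matrix}&&&X_{03}\\&&X_{12}&X_{13}\\&X_{21}&X_{22}&\\X_{30}&X_{31}&&\end{matrix}$$
Rank two allows at most four of them, however long the staircase is. Four columns force at least five.

**Theorem 3.5.** *Theorem 1.1(1) holds for $2\le B\le N/2$.*

*Proof.* Here $n+b<N$. By (2.4) and Proposition 2.1, it suffices to exclude a nonzero admissible solution $X$ of all the $E_k$ for the model window. Steps 1 and 2 do this except when $N=2B+2$. Steps 3 and 4 treat that case by adding one equation.

**Step 1: $M=4$, or $B=2$.** By Lemma 3.2, the dominant terms of index $k^-(b)$ occupy at most two levels. So there are at most four of them, which contradicts Lemma 3.1(2) when $M=4$. If $B=2$, there are only three diagonals, and $M=3$ gives a contradiction.

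**Step 2: $M=3$ and $n=b+1$.** For $M=3$, Lemmas 3.2, 3.3 and 3.4 give
$$b\le k^-(b),\qquad k^-(b)+2\le k^+(b)\le n.\tag{3.3}$$
This is impossible if $n=b+1$.

**Step 3: the solutions when $M=3$, $N=2n$ and $n=b+2$.** Here $b\ge5$. By (3.3), $k^-(b)=b$ and $k^+(b)=n$. Index $b$ therefore has two dominant terms on each of the levels $b-1,b$. Index $n$ has two on each of the levels $b,b+1$.

Lemma 3.3 and (3.2) give $k^+(b-1)=b$ and $k^-(b-1)\ge b-1$. Lemmas 3.2 and 3.4 exclude equality, so $k^-(b-1)=b$. Thus the two dominant terms of index $b$ and level $b$ cannot be lowered, since the results would be $(b-1)$-minimal. Their positions are therefore $(0,b)$ and $(b,0)$. A further dominant position with $i,j<b$ would give the residue matrix rank three. So the dominant positions of index $b$ are
$$(0,b),\ (b,0),\ (1,b),\ (b,1).$$

The same lemmas give $k^-(b+1)=n$ and exclude $k^+(b+1)=n+1$, so $k^+(b+1)=n$. The dominant terms of index $n$ and level $b$ thus cannot be raised. As before, the dominant positions of index $n$ are
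$$(2,n),\ (n,2),\ (2,n-1),\ (n-1,2).$$

By Lemma 3.2, the positions $(1,b),(b,1),(2,n-1),(n-1,2)$ are also dominant at index $b+1$. All dominant positions of that index satisfy $b+1\le i+j\le b+3$. Suppose $X_{1,n-1}=X_{n-1,1}=0$. In the residue matrix, row $1$ is then supported exactly at column $b$, row $n-1$ is supported exactly at column $2$, and row $b$ is nonzero at column $1$. These rows are independent, a contradiction.

Define
$$F(X)=X_{0b}X_{1,n-1}X_{2n}X_{b1}X_{n-1,2}.$$
We have shown that every nonzero solution has $X_{0b}\ne0$ and $(F(X),F(X^T))\ne(0,0)$. The projective variety of solutions is defined over $K$ and misses a hyperplane. Hence it is finite, and its points are algebraic over $K$.

**Step 4: the real Nyquist coefficient.** Let $X$ now be a full matrix (2.1) satisfying the $E_k$ for any window with $u_0u_1u_{b-1}u_b\ne0$. The first two and last two equations give $X_{00}=X_{10}=X_{nn}=X_{n,n-1}=0$. Take the minor with rows $0,1,b$ and columns $0,b,n$, and the minor with rows $1,2,n$ and columns $2,n-1,n$. They give
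$$X_{b0}(X_{0b}X_{1n}-X_{0n}X_{1b})=0,\qquad X_{n2}(X_{1,n-1}X_{2n}-X_{1n}X_{2,n-1})=0.$$
Thus $F(X)$ equals either $0$ or $X_{0n}|X_{1b}X_{2,n-1}|^2$. Since $N$ is even, $X_{0n}$ is real. We may therefore add the homogeneous equation $F(X)=F(X^T)$ to our system.

For the window (2.3), the substitution (2.4) turns this equation into $F(X')=e^{2\mathbf in\gamma}F(X'^T)$. As $e^{\mathbf i\gamma}$ is transcendental over $K$, Step 3 leaves no nonzero solution. Proposition 2.1 completes the proof. ∎

### 3.3. The second main result: window bandlimit $B>N/2$ case

This case includes the generic analytic window. For even $N$ and $b=n$, the equations $E_0$ and $E_{2n}$ are merged by wrap-around. The following lemma compensates for the lost equation.

**Lemma 3.6.** *Let $N=2n$, $b=n$ and $M=2$, and take the model window. An admissible array satisfying $E_1,\dots,E_{2n}$ and $X_{0n}=X_{n0}=0$ is zero.*

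*Proof.* Suppose $X\ne0$. We claim that
$$k^-(\tau)\le\tau-1\qquad(1\le\tau\le2n).\tag{3.4}$$
For $\tau\ge n$ this is Lemma 3.3(2). A failure at some $\tau<n$ would give $k^-(n)\ge n$ by Lemma 3.3(1), a contradiction. In particular $k^-(1)=0$, so $X_{00}\ne0$.

Let $S_k$ be the set of dominant positions of index $k$ and level $k$. They satisfy $i+j=k$ and $(a,a')=(j,i)$. Let $S'_k$ consist of those with $i,j<n$, which are the ones that can be raised. Thus $S_0=S_0'=\{(0,0)\}$.

We prove by induction on $k\ge1$ that, as long as $S'_0,\dots,S'_{k-1}$ are nonempty:

- $k^-(k+1)=k$ and $|S_k|=2$;
- the residue of the ratio of the two values on $S_k$ lies in $\overline{\mathbb Q}(\theta)$ and, as a rational function, is finite and nonzero at $\theta=0$.

Since $S'_{k-1}\neq\emptyset$, we have $k\le2n-1$. Since $k^-(k)=k-1$, raising the terms on $S'_{k-1}$ gives $k$-minimal terms of index $k$. By (3.2) and (3.4), $k^+(k)=k^-(k+1)=k$. The pair $(k,k)$ is regular, so Lemma 3.2 shows that the dominant positions of index $k$ are exactly $S'_{k-1}\cup S_k$.

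The contribution of $S'_{k-1}$ to the residue of $E_k$ is a nonzero multiple of
$$V=V_{c_1}+\rho V_{c_2},\qquad\rho\in\overline{\mathbb Q}(\theta),\quad\rho(0)=0.$$
Indeed, if $|S'_{k-1}|=1$, take $\rho=0$. Otherwise order the two diagonals so that $c_1>c_2$. By (3.1), raising multiplies the previous ratio by $\theta^{3k(c_1-c_2)}$.

For each diagonal $c$ meeting $S_k$, the determinant $\det(V,V_c)$ equals $\det(V_{c_1},V_c)\ne0$ at $\theta=0$. So cancelling $V$ requires $|S_k|\ge2$, and Lemma 3.1(1) gives equality. By Cramer's rule, the new ratio is, up to sign, a quotient of two such determinants. This completes the induction.

There is a first $k\ge1$ with $S'_k=\emptyset$. Then $S_k=\{(l,n),(n,l)\}$ with $l<n$, and $l>0$ because $X_{0n}=0$. Equation $E_{2n}$ gives $X_{nn}=0$. The principal minor on $\{0,l,n\}$ is therefore $-X_{00}X_{ln}X_{nl}\ne0$. This contradicts $\operatorname{rank}X[n]\le2$. ∎

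**Theorem 3.7.** *Theorem 1.1(1) holds for $B>N/2$.*

*Proof.* Consider full complex matrices $X$ of rank at most two satisfying (2.2), and also $X_{0n}=X_{n0}$ if $N$ is even. By Proposition 2.1, it suffices to show that $X=0$ for the window (2.3) with $b=n$.

If $N$ is odd, all the $E_k$ hold. After the substitution (2.4), Lemma 3.3 would give $n\le k^-(n)\le n-1$ for a nonzero solution.

If $N$ is even, (2.2) consists of $E_1,\dots,E_{2n-1}$ and
$$(u_0^2X_{00}+u_n^2X_{nn})V_0+u_0u_n(X_{0n}+X_{n0})V_n=0.$$
Here $u_0,u_n>0$, $V_0=(1,1)$ and $V_n=(1,-1)$. So both brackets vanish, and $X_{0n}=X_{n0}=0$. After (2.4) we obtain the model equations $E_1,\dots,E_{2n-1}$ together with
$$X'_{0n}=X'_{n0}=0,\qquad X'_{nn}=\mu X'_{00},\qquad\text{where }\mu=-q^{-2n^2}e^{-4n\delta}.$$

Regard $\mu$ as a parameter. Lemma 3.6 says that $\mu=0$ admits no nonzero solution. By Proposition 2.1, every value admitting one is algebraic over $K$. Our value is transcendental over $K$, so $X=0$. ∎

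### 3.4. The third main result: fewer columns do not suffice

In this subsection the window and the set $Z$ are arbitrary. We construct ambiguous pairs with spectra $p+r$ and $p-r$, where $p$ and $r$ interact at only a few frequencies.

Let $1\le h\le b$ and $b+h\le n$. Put
$$\Delta=\{(i,j):0\le i\le h,\ b\le j\le i+b\},\qquad R_k=[k-b,h]\times[b,k]\quad(b\le k\le b+h).$$
An *$h$-corner* is a nonzero complex array $Y$ on $\Delta$ that has rank at most one on each rectangle $R_k$ and satisfies
$$\Re\sum_{(i,j)\in R_k}Y_{ij}u_{k-i}\bar u_{k-j}\zeta^{i-j}=0\qquad(b\le k\le b+h,\ \zeta\in Z).\tag{3.5}$$

**Lemma 3.8.** *The set $Z$ is incomplete if there is an $h$-corner with the following properties.*

(a) *If $h=b$, then $Y$ does not consist of a single purely imaginary entry at $(b,b)$.*

(b) *If $N=2(b+h)$, then $\Im(Y_{0b}Y_{h,b+h}\overline{Y_{hb}})=0$.*

*Proof.* The position $(i,j)$ belongs to $R_k$ exactly when $k$ lies in the interval $[j,i+b]$. Choose a nonzero entry $(i_0,j_0)$ whose interval $I$ is maximal under inclusion.

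If the interval of another nonzero entry $(i,j)$ meets $I$, the two lie in a common rectangle. Rank one then gives $Y_{\max(i,i_0),\min(j,j_0)}\ne0$. By maximality, $i\le i_0$ and $j\ge j_0$. So the interval of each nonzero entry is either contained in $I$ or disjoint from it. Replace the entries of the second kind by zero. This preserves (3.5).

Put $p_i=Y_{ij_0}$ and $\bar r_j=Y_{i_0j}/Y_{i_0j_0}$, reading entries outside $\Delta$ as zero. Then $Y_{ij}=p_i\bar r_j$ on $\Delta$. For $i\le i_0$ and $j\ge j_0$ this follows from the rank condition on $R_j$, and otherwise both sides vanish.

The product $p_0\bar r_{b+h}$ is either zero or $Y_{0b}Y_{h,b+h}/Y_{hb}$. By (b), multiplying $p$ and $r$ by a common unimodular constant makes $p\pm r$ the spectra of analytic signals. Their matrix (2.1) is $X=2(pr^*+rp^*)$, and (3.5) says that they share the columns $Z$.

On $\Delta$ we have $X_{ij}=2Y_{ij}$, except that $X_{bb}=4\Re Y_{bb}$ when $h=b$. If $h=b$ and $Y_{bb}\ne0$, no entry was removed. Hence (a) shows that $X$ does not vanish on $\Delta$. The signals are not $B$-equivalent. ∎

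Let $h\le3$ and $N\ge13$. Then $h=b$ and $N=2(b+h)$ cannot both hold. So *one* real homogeneous equation of odd degree secures (a) and (b): either $\Im Y_{bb}=0$ or the cubic in (b). We call it the extra equation.

**Theorem 3.9.** *Let $N\ge13$. For every $B$-bandlimited window:*

1. *one column is incomplete if $B>N/2$;*
2. *two columns are incomplete if $2\le B\le N/2$;*
3. *three columns are incomplete if $3\le B\le N/2-2$.*

*Proof.* (1) Let $\ell_1,\dots,\ell_N$ be the linear functionals of the column. The analytic spectra form a real space of dimension $N$. Choose $p\ne0$ in it with $\ell_1(p)=\ell_2(p)=0$. The equations $\Re(\ell_k(p)\overline{\ell_k(r)})=0$ leave at least two real dimensions for $r$, so we can choose $r\notin\mathbf i\mathbb Rp$. Then $p\pm r$ share the column, and $pr^*+rp^*\ne0$.

(2) Take $h=1$. There are six real unknowns and no rank conditions. The four equations (3.5) and the extra equation have a nonzero solution by Proposition 2.2. Apply Lemma 3.8.

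(3) First let $b\ge3$ and take $h=3$. Form a skew-symmetric $5\times5$ matrix $P$ with $P_{12}=P_{45}=0$ and
$$\begin{aligned}(P_{13},P_{14},P_{15})&=(Y_{2,b+2},Y_{2b},Y_{2,b+1}),\\ (P_{23},P_{24},P_{25})&=(Y_{3,b+2},Y_{3b},Y_{3,b+1}),\\ (P_{34},P_{35})&=(Y_{1b},Y_{1,b+1}).\end{aligned}$$
The rank conditions on $Y$ are exactly the five Plücker relations for $P$. The cone over the Grassmannian $\mathrm{Gr}(2,5)$ has dimension $7$ and degree $5$. Let $G$ be its product with $\mathbb C^2$, where the last two coordinates are $Y_{0b}$ and $Y_{3,b+3}$.

As a subset of $\mathbb R^{24}$, $G$ is the real locus of a complex cone linearly isomorphic to $G\times G$. That cone has dimension $18$ and degree $25$. We impose $17$ real equations of odd degree: four for $P_{12}=P_{45}=0$, twelve from (3.5), and the extra equation. Proposition 2.2 and Lemma 3.8 apply.

Now let $b=2$. Consider Hermitian matrices whose only possibly nonzero entries on or above the diagonal are $X_{22},X_{02},X_{12},X_{13},X_{23},X_{24}$. They form a real space of dimension $11$. The only nontrivial equations are $E_2,E_3,E_4$, which are nine real conditions. So there is a nonzero solution that also satisfies
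$$X_{22}|X_{13}|^2=2\Re(X_{12}X_{23}\overline{X_{13}}).$$

If $X_{13}\ne0$, put $Y_{22}=X_{12}X_{23}/X_{13}$ and $Y_{ij}=X_{ij}$ for $i<j$. This is a $2$-corner to which Lemma 3.8 applies.

If $X_{13}=0$, then $X$ is supported on row $2$ and column $2$. So $X=pr^*+rp^*$, with $r$ supported at $2$ and $p$ supported in $[0,4]$. After a common rotation making $p_0$ real, the spectra $p\pm r$ give the required pair. ∎

One value of the bandlimit remains.

**Theorem 3.10.** *Let $N=2B+3\ge13$. Any three columns are incomplete for a nonempty open set of $B$-bandlimited windows.*

*Proof.* Here $b\ge4$ and $n=b+2$. By Lemma 3.8 we only need a $2$-corner. Its conditions are $Y_{1b}Y_{2,b+1}=Y_{1,b+1}Y_{2b}$ and, for $\zeta\in Z$,
$$\begin{aligned}
&\Re\big[\zeta^{-b}\bar u_0(Y_{0b}u_b+Y_{1b}u_{b-1}\zeta+Y_{2b}u_{b-2}\zeta^2)\big]=0,\\
&\Re\big[\zeta^{-b}\big(Y_{1,b+1}u_b\bar u_0+(Y_{1b}u_b\bar u_1+Y_{2,b+1}u_{b-1}\bar u_0)\zeta+Y_{2b}u_{b-1}\bar u_1\zeta^2\big)\big]=0,\\
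&\Re\big[\zeta^{-b}u_b(Y_{2,b+2}\bar u_0+Y_{2,b+1}\bar u_1\zeta+Y_{2b}\bar u_2\zeta^2)\big]=0.
\end{aligned}$$

Let $\Lambda(y)=(\Re(y\zeta^{-b}))_{\zeta\in Z}$. If $\Lambda:\mathbb C\to\mathbb R^3$ is not injective, every window has a corner supported at $(0,b)$. Otherwise its image is $g^\perp$ for a nonzero $g\in\mathbb R^3$. Put $\kappa_l=\sum_\zeta g_\zeta\zeta^{l-b}$.

**Case I: $\kappa_1\kappa_2\ne0$.** Start from a window with $u_0=u_1=u_b=1$, $u_{b-1}=0$ and $u_2=u_{b-2}=t$. The middle equations define a surjective real linear map $(Y_{1b},Y_{1,b+1})\mapsto\mathbb R^3$. Choose a nonzero vector in its kernel, and set the other entries to zero. Since $\Lambda$ is injective, $Y_{1b}\ne0$.

Near this solution, eliminate $Y_{2,b+1}=\rho Y_{2b}$, where $\rho=Y_{1,b+1}/Y_{1b}$. The first and last equations are six real linear equations in $(Y_{0b},Y_{2b},Y_{2,b+2})$. They imply
$$\Re(\kappa_2tY_{2b})=\Re\big((\kappa_1\rho+\kappa_2\bar t)Y_{2b}\big)=0.$$
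For $\arg t=\pi/4$ and large $|t|$, they therefore have only the zero solution. The Jacobian of all nine equations then has rank nine. The implicit function theorem gives a corner for every nearby window.

**Case II: $\kappa_1=0$.** For any window with $u_0u_b\ne0$, set $Y_{1b}=1$ and set row $2$ to zero. The equations can then be solved for $Y_{0b}$ and $Y_{1,b+1}$.

**Case III: $\kappa_1\ne0=\kappa_2$.** We claim that $\zeta^{2-2b}$ is constant on the support of $g$. If the support has two points, their quotient $\eta$ satisfies $\eta^{-b}=\eta^{2-b}=\pm1$, and the claim follows. If it has three, the closed triangles with sides $g_\zeta\zeta^{-b}$ and $g_\zeta\zeta^{2-b}$ are congruent. They cannot differ by a rotation, since $\zeta^2$ is not constant on three points. So they differ by a reflection, which proves the claim. Hence $\bar\kappa_1\zeta^{1-b}$ is real on the support of $g$.

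Take any window with $u_0u_1u_{b-1}u_b\ne0$, and let $\psi$ be the argument of $u_b\bar u_1/(u_{b-1}\bar u_0)$. Give the four products in the middle equations, in the order written, the values
$$\mathbf i\bar\kappa_1e^{-\mathbf i\phi},\quad\mathbf i\bar\kappa_1e^{\mathbf i\psi},\quad\mathbf i\bar\kappa_1e^{-\mathbf i\psi},\quad\mathbf i\bar\kappa_1e^{\mathbf i\phi}.$$
The rank condition holds, and the middle equations become
$$\Re(\mathbf i\bar\kappa_1\zeta^{1-b})\big(\cos\psi+\Re(e^{\mathbf i\phi}\zeta)\big)=0.$$
The first factor vanishes on the support of $g$. A choice of $\phi\in\mathbb R$ handles the remaining point, if there is one.

Finally, $\kappa_1\bar u_0u_{b-1}Y_{1b}$ and $\kappa_1u_b\bar u_1Y_{2,b+1}$ are purely imaginary. So the first and last equations can be solved for $Y_{0b}$ and $Y_{2,b+2}$. ∎

## 4. Conclusion

For $N\ge13$ and every bandlimit $2\le B\le N$, we have found the least number of positions of a generic window that determine every analytic signal up to $B$-equivalence. This number is always two, three or four. Analytic windows need only two positions and leave only a global phase undetermined. No special window does better than a generic one, except possibly when $N=2B+3$. In that case we have not decided whether some windows succeed with three positions.

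## References

1. A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, *Appl. Comput. Harmon. Anal.* 37 (2014).
2. D. Bartusel, Injectivity conditions for STFT phase retrieval on $\mathbb Z$, $\mathbb Z_d$ and $\mathbb R^d$, *J. Fourier Anal. Appl.* 29 (2023).
3. D. Bartusel, Uncertainty principles as a tool for STFT phase retrieval, arXiv:2605.31507.
4. T. Bendory, C.-y. Cheng, D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, arXiv:2112.02836.
5. B. G. Bodmann, N. Hammen, Stable phase retrieval with low-redundancy frames, arXiv:1302.5487.
6. A. Conca, D. Edidin, M. Hering, C. Vinzant, An algebraic characterization of injectivity in phase retrieval, arXiv:1312.0158.
7. T. Cubitt, A. Montanaro, A. Winter, On the dimension of subspaces with bounded Schmidt rank, *J. Math. Phys.* 49 (2008).
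8. J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.
9. T. Heinosaari, L. Mazzarella, M. M. Wolf, Quantum tomography under prior information, *Comm. Math. Phys.* 318 (2013).
10. Y. Li, H. Wang, D. Han, The uniqueness of phase retrieval of analytic signals from very few STFT measurements, arXiv:2205.07445.
11. R.-D. Malikiosis, A note on Gabor frames in finite dimensions, *Appl. Comput. Harmon. Anal.* 38 (2015).
12. S. L. Marple, Computing the discrete-time "analytic" signal via FFT, *IEEE Trans. Signal Process.* 47 (1999).
13. M. Perlmutter, S. Merhi, A. Viswanathan, M. Iwen, Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization, arXiv:1907.10773.
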